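# The price of unknown dependence in fused mean structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn which dependent data sources share a mean model weight their estimating functions by an estimated covariance matrix. We determine what this estimation costs for Gaussian data. Our main result is a finite sample comparison theorem that holds for every penalty, parameter set, covariance matrix and dimension. With $n$ participants, the feasible generalized method of moments objective prefers a wrong model to the true one at most a constant times as often as the population-weighted objective does with about $n-d$ participants, up to an exponentially small term. Here $d$ is the number $p$ of estimating functions when the weights are not regularized, and an effective number otherwise, so that $p$ may far exceed $n$. A matching lower bound shows that no procedure can avoid the loss of about $p$ participants, for any geometry of subexponentially many candidate models. We also obtain the sharp minimax threshold for recovering a homogeneity partition with an unknown number of groups under arbitrary unknown dependence. It is the known-covariance sample size plus $p$.

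*Keywords: Gaussian comparison inequality, Generalized method of moments, Homogeneity pursuit, Many moment conditions, Minimax sample size.*

## 1 Introduction

Before several data sources are analyzed together, one must learn which of them follow the same mean model. When the sources are measured on the same participants, their dependence can make this task much easier, because noise in one source predicts noise in another. The dependence is unknown, however, and has to be learned from those same participants. We make two contributions: (i) a theorem that transfers guarantees from known to unknown dependence at an explicit price in participants, whatever structure is being learned, and (ii) lower bounds showing that the price for efficient weighting cannot be reduced.

This paper is motivated by the model fusion method of Hector (2022). That method stacks the estimating functions of all sources in a generalized method of moments (GMM) objective, weights them by their inverse sample covariance, and adds a penalty that fuses whole parameter vectors. Its theory concerns a local minimizer and requires fewer estimating functions than participants. Its discussion suggests that accounting for dependence is free. Yet in its neuroimaging application, one study has 136 participants and 45 mean parameters. At such ratios the sample covariance is far from its target, and the objective is minimized over a nonconvex collection of exponentially many models.

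The existing literature treats these two difficulties separately. Guarantees for fusion estimators are given by Ke et al. (2015), Ma and Huang (2017), Behdin et al. (2026) and Li and Li (2026). Sharp thresholds for recovering a partition are known for independent sources (Chen and Yang, 2021; Ndaoud, 2022). The closest work on dependent sources is Li and Yang (2022), who allow a general covariance matrix but assume it is known. Classical theory for many moment conditions keeps their number small enough for the weight matrix to be estimated consistently (Donald et al., 2003; Newey and Windmeijer, 2009). When $p$ is comparable to $n$, the cost of estimated weights is understood for *linear* problems. It is a variance inflation of about $n/(n-p)$ (Rao, 1967; Reed et al., 1974), with analogues under ridge regularization (Mestre and Lagunas, 2006; Han and Xu, 2023; Cheng and Montanari, 2024). These results describe a single linear estimator. They do not control a search over a nonconvex set, which could exploit the directions in which the estimated weights are worst.

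We show that such a search costs nothing beyond the linear price. The result places no condition on the size or shape of the parameter set, and no bound on the condition number of the covariance matrix.

Section 2 sets up the problem and defines the feasible and oracle objectives. Section 3 states the comparison theorem, the lower bound and the recovery threshold. Section 4 covers implementation, and Section 5 discusses limitations. All proofs are in the Appendices.

## 2 Joint Analysis of Dependent Data Sources

### 2.1 Notation and Problem Setup

Write $\|a\|$ for the Euclidean norm and $\|a\|_M^2=a^\top Ma$. There are $K$ independent studies. Study $k$ has $n_k$ participants and $J$ dependent data sources, and source $(j,k)$ has parameter $\beta_{jk}\in\mathbb R^q$. Let $p=Jq$, $\beta_k=(\beta_{jk})_{j=1}^J$, $\beta=(\beta_k)_{k=1}^K$ and $n_{\min}=\min_k n_k$. We observe independent vectors

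$$Y_{ik}\sim\mathcal N_p(\beta_k,\Sigma_k),\qquad i=1,\dots,n_k, \tag{1}$$

where each $\Sigma_k$ is an arbitrary unknown positive definite matrix. The estimating functions at a candidate value $b$ are $Y_{ik}-b_k$. For example, $Y_{ik}$ may stack a participant's least squares coefficients from $J$ Gaussian vector outcomes with a common design. Section 4 treats participant-level covariates. The homogeneity partition $\mathcal P$ groups the sources with equal $\beta_{jk}$, and $G$ is its number of groups.

### 2.2 Study-Level Analysis

We drop the index $k$. Fix $\varepsilon\in(0,1)$, a positive definite working covariance $D$ and a ridge parameter $\lambda\ge0$, with $n>p$ if $\lambda=0$. Define $m>0$, $W$ and $\Gamma$ by

$$W=(\Sigma+\lambda D/m)^{-1},\qquad \Gamma=\Sigma^{1/2}W\Sigma^{1/2},\qquad m+\operatorname{tr}\Gamma=n. \tag{2}$$

The solution is unique because $m+\operatorname{tr}\Gamma$ increases with $m$. This is the usual fixed point of ridge regression (Cheng and Montanari, 2024). The *effective number of estimating functions* and the *effective sample size* are

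$$d=\operatorname{tr}\Gamma^2,\qquad n^*=n-d .$$

We have $m\le n^*\le n$. At $\lambda=0$ we get the efficient weight $W=\Sigma^{-1}$, with $d=p$ and $m=n^*=n-p$. As $\lambda\to\infty$, the weight becomes proportional to $D^{-1}$ and $d\to0$.

Let $\bar Y$ be the sample mean, $S=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^\top$ and $H=S(S+\lambda D)^{-1}$. The sample versions of these quantities are

$$\widehat m=n-\operatorname{tr}H,\qquad \widehat n^*=\frac{\widehat m^2}{n-2\operatorname{tr}H+\operatorname{tr}H^2},\qquad \widehat W=(1+\varepsilon)\,\widehat m\,(S+\lambda D)^{-1}.$$

A candidate $b\in\mathbb R^p$ gives the participants weights

$$u_i(b)=n^{-1}+(Y_i-\bar Y)^\top(S+\lambda D)^{-1}(b-\bar Y),$$

which at $\lambda=0$ are those of Euclidean likelihood (Owen, 2001). We say that $b$ *passes the screen* if

$$\|u(b)\|^2\le(1+\varepsilon)/\widehat n^*. \tag{3}$$

At $\lambda=0$ we have $\|u(b)\|^2=n^{-1}+\|\bar Y-b\|^2_{S^{-1}}$, so (3) is a lenient Hotelling test.

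### 2.3 Joint Integration

Fix study weights $\omega_k>0$ and a lower semicontinuous penalty $\operatorname{pen}:\mathbb R^{Kp}\to(-\infty,\infty]$. Examples are a concave fusion penalty, a multiple of the number of groups, and the constraint that $b$ lie in a closed set. The feasible objective is

$$Q(b)=\sum_{k=1}^K\omega_k\|\bar Y_k-b_k\|^2_{\widehat W_k}+\operatorname{pen}(b).$$

The estimator $\widehat\beta$ minimizes $Q$ over those $b$ that pass the screen in every study. It is defined arbitrarily if no minimizer exists.

Our benchmark is an oracle that knows the population weights but has only $(1+\varepsilon)^{-4}n_k^*$ participants in study $k$. Its objective is

$$Q^*(b)=\sum_{k=1}^K\omega_k\|Y_k^*-b_k\|^2_{W_k}+\operatorname{pen}(b),\qquad Y_k^*\sim\mathcal N_p\{\beta_k,(1+\varepsilon)^4\Sigma_k/n_k^*\},$$

with the $Y_k^*$ independent.

## 3 Finite Sample and Asymptotic Properties

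Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\varepsilon$. In particular, they do not depend on $p$, $\beta$, $\Sigma_k$, $D_k$, $\lambda_k$, $\omega_k$ or the penalty. Theorem 1 is our main result.

**Theorem 1.** *Suppose that $m_k\ge\varepsilon n_k$ for all $k$ and that $\operatorname{pen}(\beta)<\infty$. Then $\beta$ passes the screen with probability at least $1-Ce^{-cn_{\min}}$. Moreover, for every $a\in\mathbb R$ and every countable union $B$ of closed subsets of $\mathbb R^{Kp}$,*

$$
\begin{aligned}
&P\{Q(b)\le Q(\beta)+a\text{ for some }b\in B\text{ that passes the screen}\}\\
&\qquad\le C\,P\{Q^*(b)\le Q^*(\beta)+a\text{ for some }b\in B\}+Ce^{-cn_{\min}}.
\end{aligned}\tag{4}
$$

Take $a=0$ and let $B$ be the set of unacceptable answers, such as wrong partitions or points far from $\beta$. The right side of (4) then bounds $P(\widehat\beta\in B)$. Hence any known-covariance guarantee proved by comparing the objective with its value at the truth carries over to unknown covariance, at a price of $d_k$ participants in study $k$. The comparison is multiplicative, so it preserves rates of convergence of error probabilities down to the exponential remainder. Since $\varepsilon$ is arbitrary, it also preserves the leading constants in sufficient sample sizes.

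The proof uses the inequality of Gordon (1985, 1988). A direct application compares objective values only up to their fluctuations, which can be of order $\sqrt n$ on the log-likelihood scale. Misplacing one source near the recovery threshold changes the objective by only about $\log J$. We therefore first condition on the fit at the true parameter, using a change of variables of Kac–Rice type (Azaïs and Wschebor, 2009). The idea of conditioning before a Gaussian comparison also appears in Celentano (2024). The key step here is an algebraic cancellation, which shows that every candidate then faces noise of the form $\alpha_1\xi+\alpha_2h$. The two independent Gaussian vectors $\xi$ and $h$ are common to all candidates, and $\|\alpha\|^2$ is at most about $1/n^*$. A search over an arbitrary set thus gains only the freedom to choose a point in a two-dimensional disc.

For one study and a constraint set, no screen is needed. The continuously updated GMM objective (Hansen et al., 1996), which is the quadratic form used by Hector (2022), is an increasing function of $\|\bar Y-b\|^2_{S^{-1}}$ under (1). Its minimizer over a set containing $\beta$ therefore passes the screen whenever $\beta$ does. This gives the following.

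**Corollary 1.** *Let $K=1$ and $n-p\ge\varepsilon n$. Let $T$ be any closed set containing $\beta$, and let $\widetilde\beta$ be the continuously updated GMM estimator over $T$. For $B$ as in Theorem 1 and $Y^*\sim\mathcal N_p\{\beta,(1+\varepsilon)^4\Sigma/(n-p)\}$,*

$$P(\widetilde\beta\in B)\le C\,P\{\|Y^*-b\|_{\Sigma^{-1}}\le\|Y^*-\beta\|_{\Sigma^{-1}}\text{ for some }b\in B\cap T\}+Ce^{-cn}.$$

Next, we show that no procedure improves on this price. Let $K=1$ and let $T\subset\mathbb R^p$ be finite, with $|T|\ge2$. Let $R(x,\Sigma)$ be the Bayes error for identifying a uniformly chosen $\beta\in T$ from one draw of $\mathcal N_p(\beta,\Sigma/x)$ with $\Sigma$ known. It depends on $\Sigma$ only through the Mahalanobis distances between points of $T$. For a given $\Sigma_0$, let $\mathcal S$ be the set of covariance matrices that nearly preserve these distances:

$$\mathcal S=\Big\{\Sigma:\ \frac1{1+\varepsilon}\le\frac{\|b-b'\|^2_{\Sigma^{-1}}}{\|b-b'\|^2_{\Sigma_0^{-1}}}\le1+\varepsilon\ \text{ for all distinct }b,b'\in T\Big\}.$$

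Define the minimax error over all procedures based on $n$ participants,

$$\mathcal M=\inf_{\check\beta}\ \sup_{\Sigma\in\mathcal S}\ \frac1{|T|}\sum_{\beta\in T}P_{\beta,\Sigma}(\check\beta\neq\beta).$$

**Theorem 2.** *Let $p_T=\min\{p,\lceil C\log|T|\rceil\}$ and $x=\max(n-p+p_T,1)$. For every $T$ and $\Sigma_0$,*

$$\mathcal M\ge\frac{\varepsilon^2x}{2+\varepsilon^2x}\,R\{(1+\varepsilon)^2x,\Sigma_0\}.$$

*If $n-p\ge\varepsilon n$, then also*

$$\mathcal M\le C\,R\{(1+\varepsilon)^{-5}(n-p),\Sigma_0\}+Ce^{-cn}.$$

When $\log|T|=o(n)$ and $n-p$ is of order $n$, the two bounds involve the same sample size to first order as $\varepsilon\downarrow0$. For every geometry of the candidates, $n$ participants with unknown dependence are then worth $n-p$ participants with known dependence. When $n\le p-p_T$, the proof shows that no procedure beats random guessing uniformly over $\mathcal S$, however well separated the candidates are.

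We now return to the homogeneity partition. Here the candidates form a continuum and the number of groups is unknown. Fix $\Delta>0$, and let $T_\Delta$ be the set of $b$ in which any two source vectors are either equal or at least $\Delta$ apart. For $b\in T_\Delta$, let $r(b)$ be the least number of sources that must be removed for the partition of $b$ to agree with $\mathcal P$. Define

$$\Xi(r)=\Big[\{(G+r)q\}^{1/2}+\{2r\log(eJK/r)\}^{1/2}\Big]^2 .$$

Let $\widehat{\mathcal P}$ be the partition of $\widehat\beta$ when $\lambda_k=0$, $\omega_k=n_k-p$ and the penalty is the constraint $b\in T_\Delta$.

**Theorem 3.** *(a) Suppose that $\beta\in T_\Delta$, that $n_k-p\ge\varepsilon n_k$ for all $k$, and that*

$$\sum_k(n_k-p)\|b_k-\beta_k\|^2_{\Sigma_k^{-1}}\ge4(1+\varepsilon)^5\,\Xi\{r(b)\}$$

*for all $b\in T_\Delta$ with $r(b)\ge1$. Then $P(\widehat{\mathcal P}\ne\mathcal P)\le C(JK)^{-\varepsilon}+Ce^{-cn_{\min}}$.*

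*(b) Let $K=1$, $J\to\infty$ and $q=o(\log J)$, and fix $\eta\in(0,1)$. For any positive sequence $n_0$, let $\mathcal C(n_0)$ be the class of pairs $(\beta,\Sigma)$ such that $\beta\in T_\Delta$ and*

$$n_0\|b-\beta\|^2_{\Sigma^{-1}}\ge4\,\Xi\{r(b)\}\quad\text{for all }b\in T_\Delta\text{ with }r(b)\ge1.$$

*If $n\ge(1+\eta)(n_0+Jq)$, then $P(\widehat{\mathcal P}\neq\mathcal P)\to0$ uniformly over $\mathcal C(n_0)$. If $n\le(1-\eta)(n_0+Jq)$, then for every estimator of $\mathcal P$ the supremum of the error probability over $\mathcal C(n_0)$ tends to one. When $\Sigma$ is known, the corresponding threshold is $n_0$.*

On the event $\widehat{\mathcal P}=\mathcal P$, an estimator refitted on $\widehat{\mathcal P}$ equals the one fitted on the true partition. A confidence region that is valid for a known partition therefore loses at most the error probability in (a) from its coverage.

## 4 Implementation

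Each study needs to share only $(n_k,\bar Y_k,S_k)$, since the objective and the screen are functions of these summaries. The screen is a convex quadratic constraint, so a convex penalty gives a convex program. With a nonconvex penalty, Theorem 1 covers every output that passes the screen and has objective value at most $Q(\beta)$. Global optimality is not required.

Regularization lowers the price and allows $p>n$. For example, suppose all but $f$ eigenvalues of $\Sigma$ are at most one, the others being arbitrary. Take $D=I$ and $\lambda=p$. Then all but $f$ eigenvalues of $\Gamma$ are at most $m/p$, and (2) gives

$$m\ge(n-f)/2,\qquad d\le f+n^2/p .$$

If $f=o(n)$ and $n=o(p)$, the population weight $W$ is therefore available at a price of $o(n)$ participants, for every penalty.

Theorem 1 also covers Gaussian regression of $J$ outcomes on $q$ fixed participant-level covariates of full rank. An orthogonal rotation of the $n$ response rows gives independent rows, of which $n-q$ have mean zero. The means of the other $q$ are a known invertible linear function of the coefficients. Join each of these $q$ rows to $\lfloor n/q\rfloor-1$ rows with mean zero, and rotate within the block to equalize the means. This yields $q$ independent samples of the form (1) in dimension $J$. The penalty may couple the samples in any way, so the theorem applies with $Kq$ in place of $K$.

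## 5 Discussion

Using the dependence between data sources has a price, and it is the same price as in a linear problem. Efficient weighting costs one participant per estimating function, however complicated the structure being learned. The conclusion that dependence is free is therefore correct to first order when $p=o(n)$, and fails when $p$ is proportional to $n$.

The results have several limits. They assume Gaussian data and a nonrandom penalty and ridge parameter, and the constants grow with $K$. Nonlinear mean models with a common design are covered through the choice of parameter set, but estimating functions with random derivatives are not. The lower bounds concern one study and efficient weighting. They use ill-conditioned covariance matrices, so prior knowledge of the dependence may reduce the price. Finally, we do not claim that minimization over $T_\Delta$ can be done in polynomial time.

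## A Appendices

### A.1 Two comparison lemmas

We write $\mathcal W_p(\nu,M)$ for the Wishart law, which may be singular. A function of a symmetric matrix is called nondecreasing if it is so in the positive semidefinite order. We use the bound of Laurent and Massart (2000): for standard Gaussian $\xi$, $M\succeq0$ and $x>0$,

$$P\{|\xi^\top M\xi-\operatorname{tr}M|>2(x\operatorname{tr}M^2)^{1/2}+2x\|M\|_{\rm op}\}\le2e^{-x}. \tag{5}$$

The first lemma is a standard form of Gordon's inequality; see also Thrampoulidis et al. (2015).

**Lemma 1.** *Let $\mathbf G\in\mathbb R^{\nu\times p}$, $h\in\mathbb R^p$ and $\gamma\in\mathbb R^\nu$ have independent standard normal entries. For compact $\mathcal U\subset\mathbb R^\nu\times\mathbb R^p$,*

$$P\{\exists(y,x)\in\mathcal U:\mathbf G^\top y=x\}\le2P\big\{\exists(y,x)\in\mathcal U:\big\|x-\|y\|h\big\|\le\|\gamma\|\|y\|\big\}.$$

*Proof.* Take finitely many vectors $y_i$, unit vectors $\theta_j$ and reals $c_{ij}$, and an independent standard normal $\gamma_0$. The inequality of Gordon (1985, 1988) states that

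$$P\Big(\bigcap_i\bigcup_j\{y_i^\top \mathbf G\theta_j+\|y_i\|\gamma_0\ge c_{ij}\}\Big)\ge P\Big(\bigcap_i\bigcup_j\{\|y_i\|h^\top\theta_j+\gamma^\top y_i\ge c_{ij}\}\Big).$$

Choose $(y_i,x_i)\in\mathcal U$ and $c_{ij}=x_i^\top\theta_j+\eta$ with $\eta>0$. Pass to complements and restrict to $\gamma_0\le0$, which costs a factor of two. Let the points fill dense subsets of $\mathcal U$ and of the sphere, and let $\eta\downarrow0$. Finally use $-\gamma^\top y\le\|\gamma\|\|y\|$. ∎

Let $e_j(M)$ be the $j$th elementary symmetric polynomial in the eigenvalues of $M$.

**Lemma 2.** *Let $\Lambda,M\succ0$, $V\sim\mathcal W_p(\nu,M)$ and $V'\sim\mathcal W_p(\nu+2,M)$. For nondecreasing $F\ge0$,*

$$E\{F(V)\det(I+\Lambda^{-1}V)\}\le E\{F(V')\}\sum_{j=0}^{\min(p,\nu)}\frac{\nu!}{(\nu-j)!}e_j(\Lambda^{-1}M).$$

*Proof.* After a congruence we may assume that $M=I$ and $\Lambda$ is diagonal. Then

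$$\det(I+\Lambda^{-1}V)=\sum_{\mathcal I}\det(V_{\mathcal{II}})\prod_{i\in\mathcal I}\Lambda_{ii}^{-1},$$

where the sum is over index sets of size $j\le\nu$, and $E\det V_{\mathcal{II}}=\nu!/(\nu-j)!$.

Fix $\mathcal I$ and write $V$ as the Gram matrix of a standard Gaussian matrix. Projecting its other columns on those in $\mathcal I$ gives

$$V=(V_{\mathcal{II}}^{1/2},N)^\top(V_{\mathcal{II}}^{1/2},N)+\operatorname{diag}(0,V_0).$$

Here $V_{\mathcal{II}}\sim\mathcal W_j(\nu,I)$, the standard Gaussian matrix $N$, and $V_0\sim\mathcal W_{p-j}(\nu-j,I)$ are independent. Reweighting by $\det V_{\mathcal{II}}$ changes only the law of $V_{\mathcal{II}}$, to $\mathcal W_j(\nu+2,I)$. Adding an independent $\mathcal W_{p-j}(2,I)$ matrix to $V_0$ then increases $V$ and gives it the law of $V'$. Sum over $\mathcal I$. ∎

### A.2 Conditioning on the fit at the true parameter

Let $Z\in\mathbb R^{n\times p}$ and $g\in\mathbb R^n$ be independent and standard Gaussian. Let $\Lambda\succ0$ and $\Gamma=m(mI+\Lambda)^{-1}$, where $m+\operatorname{tr}\Gamma=n$ and $m\ge2$. Put

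$$A=I+Z\Lambda^{-1}Z^\top,\qquad r=A^{-1}g,\qquad\rho=\|r\|^2.$$

Rotate $\mathbb R^n$, by an orthogonal map depending only on $r$, so that $r$ points along the first axis. In these coordinates let $z^\top$ be the first row of $Z$ and $Z_2$ the remaining rows. Define

$$V=Z_2^\top Z_2,\qquad\kappa=1+z^\top\Lambda^{-1}z,\qquad\mu=\rho\kappa,\qquad w=\sqrt\rho\,\Lambda^{-1}z. \tag{6}$$

Since $g=Ar$,

$$g=(\mu/\sqrt\rho,\ Z_2w),\qquad w^\top\Lambda w=\mu-\rho,\qquad\mu=g^\top A^{-1}g,\qquad\rho=g^\top A^{-2}g. \tag{7}$$

We define a reference law $P_0$ for $(\rho,z,V)$, with $\kappa,\mu,w$ still given by (6):

1. Draw independently $\tau\sim\operatorname{Gamma}(m-1,1)$, $\xi\sim\mathcal N_p(0,I)$ and $\zeta\sim\mathcal N(0,1)$.
2. Set $z=\Lambda(\Lambda+\tau I)^{-1}\xi$, and let $\rho$ be the unique positive solution of $\kappa\rho-\tau=\zeta\sqrt\rho$.
3. Given these variables, draw $V\sim\mathcal W_p\{n+1,(I+ww^\top)^{-1}\}$.

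**Lemma 3.** *There is an absolute constant $C_0$ such that*

$$EF(\rho,z,V)\le C_0(n/m)\,E_0F(\rho,z,V)$$

*for every $F\ge0$ that is nondecreasing in $V$.*

*Proof.* Let $\varphi$ denote a standard Gaussian density, and let $c_\nu$ be the normalizing constant of the $\chi^2_\nu$ density. The density of $(Z,r)$ is $\varphi(Z)\varphi(Ar)\det A$. By (7), the density of $(\rho,z,Z_2)$ is

$$c_n\rho^{n/2-1}\exp(-\rho\kappa^2/2-\|Z_2w\|^2/2)\,\varphi(z)\varphi(Z_2)\det A .$$

Fischer's determinant inequality gives $\det A\le\kappa\det(I+\Lambda^{-1}V)$. Also, $\varphi(Z_2)e^{-\|Z_2w\|^2/2}$ equals $(1+\|w\|^2)^{-(n-1)/2}$ times the density of $n-1$ independent centered Gaussian rows with covariance $(I+ww^\top)^{-1}\preceq I$. By Lemma 2, we obtain an upper bound on $EF$ by giving $V$ its reference law and integrating $(\rho,z)$ against

$$\mathfrak D\,c_n\rho^{n/2-1}\kappa\,e^{-\rho\kappa^2/2}(1+\|w\|^2)^{-(n-1)/2}\varphi(z),\qquad\mathfrak D=\sum_j\frac{(n-1)!}{(n-1-j)!}e_j(\Lambda^{-1}).$$

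Write $(1+\|w\|^2)^{-(n-1)/2}$ as the integral of $e^{-\chi\|w\|^2/2}$ against the $\chi^2_{n-1}$ density, and substitute $\chi=\tau^2/\rho$. The exponent rearranges as

$$\rho\kappa^2+\frac{\tau^2}\rho+\tau^2\|\Lambda^{-1}z\|^2+\|z\|^2=\frac{(\rho\kappa-\tau)^2}{\rho}+2\tau+\|(I+\tau\Lambda^{-1})z\|^2 .$$

The duplication formula gives $2c_nc_{n-1}=1/\{\sqrt{2\pi}\,(n-2)!\}$. With $\xi=(I+\tau\Lambda^{-1})z$ and $\zeta=(\rho\kappa-\tau)/\sqrt\rho$, the measure becomes

$$\frac{\mathfrak D\,\tau^{n-2}e^{-\tau}}{(n-2)!\,\det(I+\tau\Lambda^{-1})}\ \varphi(\xi)\,\varphi(\zeta)\,\frac{\kappa}{\sqrt\rho}\ d\tau\,d\xi\,d\rho .$$

Since $\partial\zeta/\partial\rho\ge\kappa/(2\sqrt\rho)$, we may bound $\kappa\rho^{-1/2}d\rho$ by $2\,d\zeta$.

It remains to bound the density of $\tau$. The function $\log\det(I+\tau\Lambda^{-1})$ is convex in $\log\tau$, with slope $\operatorname{tr}\Gamma=n-m$ at $\tau=m$. Hence

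$$\det(I+\tau\Lambda^{-1})\ge(\tau/m)^{n-m}\det(I+m\Lambda^{-1}).$$

Expanding $\det(I+m\Lambda^{-1})=\sum_jm^je_j(\Lambda^{-1})$ and comparing terms gives

$$\mathfrak D\le(n-1)!\,m^{1-n}\Big(\max_{i\ge0}\frac{m^i}{i!}\Big)\det(I+m\Lambda^{-1}).$$

The factor depending on $\tau$ is therefore at most $2(n-1)m^{1-m}(\max_im^i/i!)\,\tau^{m-2}e^{-\tau}$. By Stirling's formula, the maximum is $O(e^mm^{-1/2})$ and $\int_0^\infty\tau^{m-2}e^{-\tau}d\tau=O(m^{m-3/2}e^{-m})$. So this factor is at most $C_0n/m$ times the $\operatorname{Gamma}(m-1,1)$ density. ∎

### A.3 Proof of Theorem 1

Let $\delta>0$ be small, depending only on $\varepsilon$. Constants in $O(\delta)$, and the constants $C_1,C_2,C_3$, depend on $\varepsilon$ but not on $\delta$. We call an event *likely* if it fails with probability at most $Ce^{-cn_{\min}}$. By enlarging $C$ we may assume that $n_{\min}$ is large.

We prove (4) with the right side of (3) enlarged by a factor $1+\delta$. Until Step 7 we assume that all $\lambda_k>0$. The index $k$ is omitted in statements about one study.

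**Step 1: reformulation.** Put $v=\Sigma^{-1/2}(b-\beta)$ and $\Lambda=\lambda\Sigma^{-1/2}D\Sigma^{-1/2}$, so that $\Gamma=m(mI+\Lambda)^{-1}$. The set of pairs $(v,\pi)$ with $b\in B$ and $\pi\ge\operatorname{pen}(b)-\operatorname{pen}(\beta)-a$ is an increasing union of compact sets. It suffices to treat one such compact set $\mathcal K$. The oracle event is then

$$\exists(v,\pi)\in\mathcal K:\quad\sum_k\omega_k\big(\|v_k\|^2_{\Gamma_k}-2v_k^\top\Gamma_kN_k\big)+\pi\le0, \tag{8}$$

where the $N_k\sim\mathcal N_p\{0,(1+\varepsilon)^4I/n_k^*\}$ are independent.

Let $\widetilde Z$ have rows $\Sigma^{-1/2}(Y_i-\beta)$. Minimizing a quadratic shows that

$$\ell(v):=\frac1n+\|\bar Y-b\|^2_{(S+\lambda D)^{-1}}=\min_{\mathbf 1^\top u=1}\big\{\|u\|^2+\|v-\widetilde Z^\top u\|^2_{\Lambda^{-1}}\big\},$$

with minimizer $u(b)$. Draw an independent $g\sim\mathcal N_n(0,I)$ and put $\sigma=\|g\|/\sqrt n$. Apply an orthogonal map, depending only on $g$, that sends $\mathbf 1$ to $g/\sigma$. It turns $\widetilde Z$ into a standard Gaussian matrix $Z$ independent of $g$, and the constraint into $g^\top u=\sigma$. We now use the coordinates and notation of Appendix A.2.

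Write $u/\sigma=r/\mu+(t,y)$ with $t\in\mathbb R$ and $y\in\mathbb R^{n-1}$. Put

$$s=\|y\|,\quad X=Z_2^\top y,\quad v'=v/\sigma,\quad x=v'-tz-X,\quad \mathcal J=t^2+s^2+\|x\|^2_{\Lambda^{-1}}.$$

By (7), the constraint is

$$w^\top X=-t\mu/\sqrt\rho. \tag{9}$$

It implies $w^\top x=w^\top v'+t\sqrt\rho$. Since $v-Z^\top u=\sigma(x-\Lambda w/\mu)$, expansion gives

$$\|u\|^2+\|v-Z^\top u\|^2_{\Lambda^{-1}}=\sigma^2\Big(\frac1\mu+\mathcal J-\frac{2w^\top v'}\mu\Big),\qquad\|u\|^2=\sigma^2\Big\{\Big(t+\frac{\sqrt\rho}\mu\Big)^2+s^2\Big\}. \tag{10}$$

In particular, $\ell(0)=\sigma^2/\mu$ and $\|u(\beta)\|^2=\sigma^2\rho/\mu^2$.

**Step 2: concentration of the scalars.** Under $P_0$ it is likely that $|\tau/m-1|\le\delta$ and $|\zeta|\le\delta\sqrt m$. We have $\kappa-1=\xi^\top\Lambda(\Lambda+\tau I)^{-2}\xi$. For such $\tau$, the matrix in this form has norm at most $1/(4\tau)$, and its trace is

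$$\{1+O(\delta)\}(\operatorname{tr}\Gamma-\operatorname{tr}\Gamma^2)/m=n^*/m-1+O(\delta).$$

By (5), it is likely that $\kappa=n^*/m+O(\delta)$. Also $|\mu-\tau|=|\zeta|\sqrt\rho\le\delta\sqrt{m\mu}$. Hence, for suitable $C_1$, the event

$$\mathcal A=\{|\mu/m-1|\le C_1\delta,\ \ |\rho n^*/m^2-1|\le C_1\delta\}$$

is likely under $P_0$. It depends only on $(\rho,z)$, so by Lemma 3 it is likely under $P$. On $\mathcal A$, both $\mu$ and $\rho$ are of order $m$.

Apply (5) given $Z$ to the last two identities in (7). It is likely that $\mu$ and $\rho$ are within $\delta m$ of $\operatorname{tr}A^{-1}$ and $\operatorname{tr}A^{-2}$. The statistics $\widehat m$ and $n-2\operatorname{tr}H+\operatorname{tr}H^2$ are the same traces computed from the centered data matrix. By eigenvalue interlacing, centering changes each trace by at most one. Thus it is likely that

$$\sigma=1+O(\delta),\qquad\widehat m/m=1+O(\delta),\qquad\widehat n^*/n^*=1+O(\delta). \tag{11}$$

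On these events $\widehat n^*\|u(\beta)\|^2=1+O(\delta)<1+\varepsilon$. This proves the first claim of the theorem.

**Step 3: passage to the reference law.** Let $\mathcal E$ be the following event. There exist $(v,\pi)\in\mathcal K$ and, for each study, numbers $\sigma,\theta\in[1-C_2\delta,1+C_2\delta]$, $t\in\mathbb R$, $s\ge0$ and a vector $X\in\{V^{1/2}y:\|y\|\le s\}$, which satisfy (9) and

$$(t+\sqrt\rho/\mu)^2+s^2\le(1+\varepsilon)(1+C_2\delta)/n^*, \tag{12}$$

$$\sum_k\omega_k(1+\varepsilon)\theta_k\sigma_k^2\,m_k\big(\mathcal J_k-2w_k^\top v_k'/\mu_k\big)+\pi\le0. \tag{13}$$

Here $v'$, $x$ and $\mathcal J$ are defined from these free variables as in Step 1. By (10) and (11), for suitable $C_2$ the feasible event implies $\mathcal E$ on a likely event, with $\theta=\widehat m/m$.

The event $\mathcal E$ depends only on $(\rho_k,z_k,V_k)_{k\le K}$. It is nondecreasing in each $V_k$, because the ellipsoid containing $X$ grows with $V$. Applying Lemma 3 to each study gives

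$$P\Big(\mathcal E\cap\bigcap_k\mathcal A_k\Big)\le(C_0/\varepsilon)^KP_0\Big(\mathcal E\cap\bigcap_k\mathcal A_k\Big),$$

where the studies are independent under $P_0$.

**Step 4: Gordon's inequality.** Under $P_0$, condition on all $(\tau_k,\xi_k,\zeta_k)$. Represent $V$ through a standard Gaussian matrix $\mathbf G\in\mathbb R^{(n+1)\times p}$. The ellipsoid constraint then says that $\mathbf G^\top y=(I+ww^\top)^{1/2}X$ for some $\|y\|\le s$. Decreasing $s$ preserves (12) and (13), so we may take $s=\|y\|$.

The variables satisfying (9), (12) and (13) form a compact set. Indeed, (12) bounds $t$ and $y$, and (13) then bounds $x$ and hence $X$. Apply Lemma 1 to one study at a time, conditioning on the Gaussian variables of the others. At the cost of a factor $2^K$, each ellipsoid constraint is replaced by

$$\|(I+ww^\top)^{1/2}X-sh\|\le s\|\gamma\|, \tag{14}$$

where $h\in\mathbb R^p$ and $\gamma\in\mathbb R^{n+1}$ are new independent standard Gaussian vectors. By (5) and $\operatorname{tr}\Gamma=n-m$, it is likely that

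$$\|\gamma\|^2\le n+\delta m,\qquad\|h\|_\Gamma^2\ge n-m-\delta m,\qquad|w^\top h|\le\delta\sqrt m\,\|w\|. \tag{15}$$

We have $(I+ww^\top)^{1/2}X=X+c_w(w^\top X)w/\|w\|$ with $c_w\in[0,1]$, and the squared norm of this vector is $\|X\|^2+(w^\top X)^2$. On $\mathcal A$, it follows from (9), (14) and (15) that

$$\|X-sh\|^2\le ns^2-t^2\mu^2/\rho+O(\delta)\,m(t^2+s^2). \tag{16}$$

**Step 5: the cancellation.** Define

$$\xi'=(\Lambda+mI)w/\sqrt\rho=(\Lambda+mI)(\Lambda+\tau I)^{-1}\xi.$$

Then $\Gamma\xi'=mw/\sqrt\rho$ and $(I-\Gamma)\xi'=z$. By (7) and (9),

$$\xi'^\top\Gamma(I-\Gamma)\xi'=m(\mu/\rho-1),\qquad X^\top\Gamma\xi'=-tm\mu/\rho. \tag{17}$$

Since $\Gamma=(\Lambda/m+I)^{-1}$, every vector $x'$ satisfies $m\|x\|^2_{\Lambda^{-1}}+\|x'\|^2\ge\|x+x'\|_\Gamma^2$. Take $x'=X-sh-t\Gamma\xi'$, so that $x+x'=v'-t\xi'-sh$. On expanding, the terms in $ts\,h^\top\Gamma\xi'$ cancel, and (17) gives

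$$m\|x\|^2_{\Lambda^{-1}}\ge\|v'\|_\Gamma^2-2v'^\top\Gamma(t\xi'+sh)-t^2m(1+\mu/\rho)+s^2\|h\|_\Gamma^2-\|X-sh\|^2 .$$

Add $m(t^2+s^2)$ to both sides and use (15) and (16). Up to $O(\delta)m$, the coefficient of $s^2$ is $m+(n-m)-n=0$. The coefficient of $t^2$ is $\mu(\mu-m)/\rho+O(\delta)m$, which is $O(\delta)m$ on $\mathcal A$. As $t^2+s^2\le\mathcal J$, we obtain

$$(1+C_3\delta)\,m\mathcal J\ge\|v'\|_\Gamma^2-2v'^\top\Gamma(t\xi'+sh).$$

With $\vartheta=(1+C_3\delta)^{-1}$, this yields

$$m(\mathcal J-2w^\top v'/\mu)\ge\vartheta\|v'\|_\Gamma^2-2v'^\top\Gamma\{(\vartheta t+\sqrt\rho/\mu)\xi'+\vartheta sh\}.$$

The pair $(\vartheta t+\sqrt\rho/\mu,\vartheta s)$ is a convex combination of $(t+\sqrt\rho/\mu,s)$ and $(\sqrt\rho/\mu,0)$. By (12) and $\mathcal A$, its squared norm is at most $(1+\varepsilon)\{1+O(\delta)\}/n^*$.

Multiply by $(1+\varepsilon)\theta\sigma^2$, and note that $(1+\varepsilon)\theta\vartheta\ge1$ for small $\delta$. We conclude that (13) implies the event (8) with $N_k$ replaced by $\alpha_{k1}\xi_k'+\alpha_{k2}h_k$, for some $\alpha_k\in\mathbb R^2$ in a nonrandom disc

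$$\|\alpha_k\|^2\le(1+\varepsilon)^3\{1+O(\delta)\}/n_k^*. \tag{18}$$

**Step 6: removing the choice of $\alpha$.** Circumscribe each disc by a regular polygon with $\lceil1/\delta\rceil$ vertices. The vertices still satisfy a bound of the form (18). For fixed $(v,\pi)$, the expression in (8) is affine in each $\alpha_k$, so we may take every $\alpha_k$ to be a vertex. A union bound costs a factor $\lceil1/\delta\rceil^K$.

Fix the vertices and discard all likely events except $|\tau_k/m_k-1|\le\delta$. Given the $\tau_k$, the vectors $\alpha_{k1}\xi_k'+\alpha_{k2}h_k$ are independent and centered Gaussian. For small $\delta$, their covariances are at most $(1+\varepsilon)^4I/n_k^*$. Add independent centered Gaussian vectors to bring the covariances up to this value.

The set of $(N_k)$ satisfying (8) is a union of closed half-spaces, possibly the whole space. A point of this set therefore stays in it with probability at least $1/2$ when symmetric noise is added. Each term of the union bound is thus at most twice the oracle probability. This proves (4) when all $\lambda_k>0$.

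**Step 7: zero ridge parameters.** Replace each $\lambda_k=0$ by a positive value tending to zero. Along the way $m_k\ge n_k-p\ge\varepsilon n_k$. The quadratic parts of both objectives, and the screening statistics, converge almost surely and uniformly on $\mathcal K$.

Fix $\eta>0$. The feasible event at zero implies, for all small positive ridge parameters, the feasible event with $\pi-\eta$ in place of $\pi$ and with the enlarged screen. Apply Fatou's lemma to this event and the reverse Fatou lemma to the oracle event. Then let $\eta\downarrow0$, using compactness of $\mathcal K$. The first claim of the theorem passes to the limit by Fatou's lemma as well. ∎

### A.4 Proof of Theorem 2

For a map $L$ from $T$ to a Euclidean space, let $R_L(x)$ be the Bayes error for identifying a uniform $\beta\in T$ from $\sqrt x\,L\beta$ plus standard Gaussian noise. It is continuous and nonincreasing in $x\ge0$. The next lemma follows from the interpolation argument of Kahane (1986).

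**Lemma 4.** *The error $R_L(1)$ does not increase when all pairwise distances between the points $Lb$ are weakly increased.*

*Proof.* We have $1-R_L(1)=|T|^{-1}E\max_bU_b$, where $U_b=\exp(X_b-M_{bb}/2)$ and $X$ is centered Gaussian with covariance $M_{bb'}=(Lb)^\top Lb'$. Replace the maximum by $\phi(U)=(\sum_bU_b^s)^{1/s}$ with $s>1$, and interpolate linearly between the two covariance matrices. Gaussian integration by parts gives the derivative

$$\tfrac12\sum_{b,b'}\dot M_{bb'}E\{U_bU_{b'}\partial_{bb'}\phi(U)\}.$$

Homogeneity gives $\sum_{b'}U_{b'}\partial_{bb'}\phi=0$. So $\dot M_{bb'}$ may be replaced by $\dot M_{bb'}-(\dot M_{bb}+\dot M_{b'b'})/2$, which is zero for $b=b'$ and nonpositive otherwise. Since $\partial_{bb'}\phi\le0$ for $b\ne b'$, the derivative is nonnegative. Let $s\to\infty$. ∎

**Lemma 5.** *Let $\beta$ be uniform on $T$. Suppose we observe a standard Gaussian matrix $\mathbf X\in\mathbb R^{n\times p'}$ and*

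$$\mathbf 1(L\beta)^\top+\mathbf X\Psi+\mathbf E,$$

*where $\mathbf E$ is standard Gaussian, $\Psi$ has $\mathcal N(0,a^2)$ entries, and all these variables are independent. As $a\to\infty$, the Bayes error for $\beta$ tends to $ER_L(N)$, where $N\ge0$ has mean $(n-p')_+$ and variance at most $2(n-p')_+$.*

*Proof.* Given $\mathbf X$, the columns of $\mathbf X\Psi+\mathbf E$ are independent with covariance $I+a^2\mathbf X\mathbf X^\top$. By sufficiency, the conditional Bayes error is $R_L\{\mathbf 1^\top(I+a^2\mathbf X\mathbf X^\top)^{-1}\mathbf 1\}$. The argument decreases to the squared distance $N$ from $\mathbf 1$ to the column space of $\mathbf X$. If $n\le p'$, then $N=0$. Otherwise $N/n\sim\operatorname{Beta}\{(n-p')/2,p'/2\}$, which gives the stated moments. ∎

The upper bound in Theorem 2 follows from Corollary 1 with $B=T\setminus\{\beta\}$, after averaging over $\beta$ and applying Lemma 4.

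We turn to the lower bound. If $p_T=p$, it suffices to take $\Sigma=\Sigma_0$. Otherwise, the lemma of Johnson and Lindenstrauss (1984) gives a linear map $L:\mathbb R^p\to\mathbb R^{p_T}$ of full rank such that

$$(1+\varepsilon/2)^{-1}\le\|Lv\|^2/\|v\|^2_{\Sigma_0^{-1}}\le1+\varepsilon/2$$

for all nonzero differences $v$ of points of $T$. Put $p'=p-p_T$, and choose $M:\mathbb R^p\to\mathbb R^{p'}$ so that $(L,M)$ is invertible. For a matrix $\Psi$ and $t>0$, define $\Sigma$ through

$$M(Y_i-\beta)=t\chi_i,\qquad L(Y_i-\beta)=\Psi^\top\chi_i+\zeta_i,$$

where $\chi_i$ and $\zeta_i$ are independent standard Gaussian vectors. Then

$$\|v\|^2_{\Sigma^{-1}}=\|Mv/t\|^2+\|Lv-\Psi^\top Mv/t\|^2.$$

Let $t\to\infty$. Uniformly over bounded sets of $\Psi$, the matrix $\Sigma$ eventually lies in $\mathcal S$. With the same uniformity, the law of $(MY_i/t,LY_i)_{i\le n}$ converges in total variation to the law in Lemma 5 given $(\beta,\Psi)$.

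Give $\Psi$ the prior of Lemma 5, restricted to a ball. Let $t$, then the radius of the ball, and then $a$ tend to infinity. Together with Lemma 4, this gives

$$\mathcal M\ge ER_L(N)\ge ER\{(1+\varepsilon)N,\Sigma_0\},$$

where $R(0,\Sigma_0)=1-1/|T|$. By Cantelli's inequality, $P\{N\le(1+\varepsilon)x\}\ge\varepsilon^2x/(2+\varepsilon^2x)$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Apply Theorem 1 to the closed set $B=\{b\in T_\Delta:r(b)\ge1\}$. Let $v$ stack the vectors $(n_k-p)^{1/2}\Sigma_k^{-1/2}(b_k-\beta_k)$. Then

$$Q^*(b)-Q^*(\beta)=\|v\|^2-2(1+\varepsilon)^2v^\top\xi$$

for a standard Gaussian vector $\xi$.

Fix a set of $r$ sources. Consider those $b$ with $r(b)=r$ whose partition agrees with $\mathcal P$ outside this set. The corresponding $v$ lie in a subspace of dimension at most $(G+r)q$. If $Q^*(b)\le Q^*(\beta)$ for one of them, the projection of $\xi$ on this subspace has norm at least $\{(1+\varepsilon)\Xi(r)\}^{1/2}$. By Gaussian concentration, this has probability at most $(eJK/r)^{-(1+\varepsilon)r}$.

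There are at most $(eJK/r)^r$ sets of $r$ sources. The oracle probability is therefore at most

$$\sum_{r=1}^{JK}(eJK/r)^{-\varepsilon r}\le(JK)^{-\varepsilon}\sum_{r\ge1}re^{-\varepsilon r}\le C(JK)^{-\varepsilon}.$$

**Part (b), sufficiency.** If $n\ge(1+\eta)(n_0+p)$, then $n-p\ge(1+\eta)n_0$ and $n-p\ge\eta n/2$. Apply (a) with $\varepsilon$ small in terms of $\eta$. When $\Sigma$ is known and $n\ge(1+\eta)n_0$, the union bound in (a) applies directly to generalized least squares over $T_\Delta$.

**Part (b), necessity.** Use two centers at distance $\Delta$. Assign $J'=\lfloor J/\log J\rfloor$ *free* sources to the centers independently and uniformly. Assign the remaining *anchor* sources in a fixed way that uses both centers. Recovering $\mathcal P$ is then equivalent to recovering the free assignments. Subscripts $\mathrm f$ and $\mathrm a$ denote the free and anchor coordinates.

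Consider the anchor vectors that are constant on each of the two groups. Let the rows of $M$ be an orthonormal basis of their orthogonal complement. There are $p'=(J-J'-2)q=\{1-o(1)\}p$ rows. Define $\Sigma$ through

$$Y_{i,\mathrm a}-\beta_{\mathrm a}=t\chi_i,\qquad Y_{i,\mathrm f}-\beta_{\mathrm f}=\sigma(\Psi^\top M\chi_i+\zeta_i),$$

where $\chi_i$ and $\zeta_i$ are independent standard Gaussian vectors and

$$\delta=\frac\eta8,\qquad\sigma^2=\frac{(1-\delta)^2\Delta^2n_0}{4\,\Xi(1)},\qquad t^2=\frac{\delta^2\Delta^2n_0}{4J\,\Xi(1)}.$$

We claim that $(\beta,\Sigma)\in\mathcal C(n_0)$ for every $\Psi$. For $b\in T_\Delta$ and $v=b-\beta$,

$$\|v\|^2_{\Sigma^{-1}}=\|v_{\mathrm a}\|^2/t^2+\|v_{\mathrm f}/\sigma-\Psi^\top Mv_{\mathrm a}/t\|^2 .$$

Since $\Xi(r)\le r\,\Xi(1)$, it suffices to show that this is at least $4r(b)\Xi(1)/n_0$. If $\|v_{\mathrm a}\|\ge\delta\Delta$, the first term is large enough.

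Otherwise, the separation in $T_\Delta$ forces $b$ to be constant on each anchor group, with two distinct values. Hence $Mv_{\mathrm a}=0$. At least $r(b)$ free sources have a value in $b$ different from that of their true anchor group, and each of them has $\|v_j\|\ge(1-\delta)\Delta$. The second term is then large enough, which proves the claim.

The anchors reveal $\chi_i$, and only $M\chi_i$ is relevant to the free sources. We are thus in the setting of Lemma 5 with $L\beta=\beta_{\mathrm f}/\sigma$. The minimax error is at least $ER_L(N)$, where, with $\Phi$ the standard normal distribution function,

$$R_L(x)=1-\Phi\{\sqrt x\,\Delta/(2\sigma)\}^{J'}.$$

As $G=2$ and $q=o(\log J)$, we have $\Xi(1)=\{2+o(1)\}\log J'$. For $x\le(1-\eta/2)n_0$, it follows that

$$x\Delta^2/(4\sigma^2)\le(1-\eta/4)\{2+o(1)\}\log J',$$

and so $R_L(x)\to1$ uniformly over such $x$.

It remains to check that $N\le(1-\eta/2)n_0$ with probability tending to one when $n\le(1-\eta)(n_0+p)$. If $n\le p'$, then $N=0$. Otherwise, for large $J$,

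$$0<EN=n-p'\le(1-\eta)n_0-\eta p/2.$$

This forces $n_0\to\infty$. Since $\operatorname{var}N\le2n_0$, Chebyshev's inequality completes the argument. For known $\Sigma$, take $\Psi=0$. The Bayes error is then $R_L(n)$, which tends to one when $n\le(1-\eta)n_0$. ∎
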